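\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{How many empirical ellipsoids determine the covariance ellipsoid?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centred random vector in $\R^d$ that satisfies an $L_q-L_2$ norm equivalence for some $q>2$. Mendelson approximated its covariance ellipsoid by splitting a sample into at least order $d$ blocks and combining the empirical ellipsoids of the blocks. We determine how far the number of blocks can be reduced.

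If only the empirical ellipsoids of $k$ equal blocks are available, the optimal sample size for a fixed accuracy and confidence is of order $d^{\max\{1,\,q/(k(q-2))\}}$. The lower bound applies to every way of combining the ellipsoids. Thus a sample of size $O(d)$ suffices if and only if $k\geq q/(q-2)$.

When $q>4$ we also obtain the optimal dependence on the accuracy. Given $Cd/\eta^2$ points, the smallest ellipsoid containing the empirical ellipsoids of the two halves of the sample is an $\eta$-approximation.
\end{abstract}

\section{Introduction}
Let $X$ be a centred random vector in $\R^d$ with an invertible covariance matrix $T=\E (X\otimes X)$. Its covariance ellipsoid is $\cB=\{v:\inr{Tv,v}\leq 1\}$. Following Mendelson \cite{Men}, we call $\cK\subset\R^d$ an \emph{$\eta$-approximation} of $\cB$ if
$$
(1-\eta)\cK\subset\cB\subset(1+\eta)\cK .
$$
For $q>2$, let $\cP(d,q,L)$ be the class of such vectors that satisfy $\|\inr{X,v}\|_{L_q}\leq L\|\inr{X,v}\|_{L_2}$ for every $v\in\R^d$.

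In this class the empirical ellipsoid of $O(d)$ points can be far from $\cB$, however large $q$ is, because one long sample vector flattens it. Tikhomirov showed that long vectors are the only obstruction.

\begin{Theorem}\label{thm:Tik} {\rm\cite[Theorem 1]{Tik}}
Let $X\in\cP(d,q,L)$, let $m\geq 2d$, and let $\hat T=m^{-1}\sum_{i\leq m}X_i\otimes X_i$ for independent copies $X_i$ of $X$. With probability at least $1-1/d$,
$$
\frac{\|\hat T-T\|}{\|T\|}\leq C(q,L)\left(\frac1m\max_{i\leq m}\inr{T^{-1}X_i,X_i}+\Big(\frac dm\Big)^{1-\frac2q}\log^4\frac md+\Big(\frac dm\Big)^{1-\frac{2}{\min\{q,4\}}}\right).
$$
\end{Theorem}

One remedy proposed in \cite{Men} is to use several empirical ellipsoids. Split $N=km$ independent copies of $X$ into $k$ blocks $(X_{i,j})_{i\leq m}$ and set
$$
\hat T_j=\frac1m\sum_{i=1}^m X_{i,j}\otimes X_{i,j},\qquad \hat\cB_j=\{v:\inr{\hat T_jv,v}\leq1\}.
$$
Under an $L_4-L_2$ norm equivalence, take $m$ of order $\eta^{-2}$ and $k$ of order $\max\{d\log(2/\eta),\eta^{-2}\}$. By \cite[Theorem 1.7]{Men}, the points lying in $90\%$ of the sets $\sqrt{1+\eta}\,\hat\cB_j$ form a $c\eta$-approximation with probability at least $1-2\exp(-c'k/m)$. This construction never examines an individual observation, which suggests the following definition.

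\begin{Definition}
A \emph{block procedure} is a measurable, possibly randomized, rule that assigns a set $\cK\subset\R^d$ to $(\hat\cB_1,\dots,\hat\cB_k)$.
\end{Definition}

When $N=O(d)$, one block is too few and order $d$ blocks are enough. Our main result gives the exact number. Put
$$
\gamma=\gamma(q,k)=\max\Big\{1,\ \frac{q}{k(q-2)}\Big\}.
$$

\begin{Theorem}\label{thm:main}
Let $q>2$ and $k\geq1$.

$(a)$ For $0<\eta<1$ there is a block procedure, whose output is an ellipsoid, with the following property. If $X\in\cP(d,q,L)$, $0<\delta<1$ and $m\geq C(q,k,L,\eta,\delta)\,d^{\gamma}$, then the output is an $\eta$-approximation of $\cB$ with probability at least $1-\delta$.

$(b)$ There is $L_0=L_0(q)$ with the following property. If $D\geq1$ and $m\leq c(q,k,D)\,d^\gamma$, then for every block procedure there is $X\in\cP(d,q,L_0)$ for which
$$
Pr\big(D^{-1}\cK\subset\cB\subset D\cK\big)<2/3 .
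$$
\end{Theorem}

Hence the least number of blocks that permits a sample size linear in $d$ is $\lceil q/(q-2)\rceil$. Two blocks require four moments, three blocks require three moments, and $k$ blocks require $2k/(k-1)$ moments. The critical exponent itself is sufficient. Below it, even an isomorphic approximation is impossible.

For two blocks there is a procedure with no parameters, and its accuracy can be quantified.

\begin{Theorem}\label{thm:two}
Let $q\geq4$, $X\in\cP(d,q,L)$ and $0<\delta<1$. There is $C=C(q,L,\delta)$ such that if $m\geq Cd$, then with probability at least $1-\delta$ the ellipsoid of minimal volume containing $\hat\cB_1\cup\hat\cB_2$ is an $\eta$-approximation of $\cB$ for
$$
\eta=C\left(\sqrt{\frac dm}+\Big(\frac dm\Big)^{1-2/q}\log^5\frac md\right).
$$
\end{Theorem}

For $q>4$ this gives $N=Cd/\eta^2$. That order is optimal even if $X$ is gaussian and the whole sample may be used (Lemma \ref{lem:gauss}). For $q=4$ it gives $N=Cd\eta^{-2}\log^{10}(2/\eta)$.

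To use so few blocks, one has to give up unions of intersections. For sets of that type the number of blocks in \cite{Men} is optimal up to a logarithm when $N=O(d)$, even if the set is chosen with knowledge of $\cB$.

\begin{Proposition}\label{prop:boolean}
Let $q>2$, $N\geq d$ and $k\log(ek)\leq c(q)\,d\,(d/N)^{q/2-1}$. There is $X\in\cP(d,q,L_0(q))$ such that, with probability at least $0.9$, no union of intersections of dilates of $\hat\cB_1,\dots,\hat\cB_k$ is a $1/2$-approximation of $\cB$.
\end{Proposition}

\begin{Remark}
Our upper bounds hold at a fixed confidence level, whereas the confidence in \cite{Men} is exponential. With boundedly many blocks exponential confidence is impossible (Remark \ref{rem:conf}). We do not determine the optimal dependence on $\eta$ when $q\leq4$.
\end{Remark}

The rate $\sqrt{d/N}$ is not itself new for heavy-tailed data. After \cite{MZ}, optimal operator norm bounds under an $L_4-L_2$ norm equivalence were obtained in \cite{AZ,OR}. Affine invariant and direction dependent bounds appear in \cite{OsR,AM}. These procedures need access to the individual observations, in order to truncate or trim them. Here the long vectors have already been added into the matrices $\hat T_j$, and every block may contain a number of them proportional to $d$.

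The closest results we know on combining a bounded number of sample covariance matrices are due to Lodhia \cite{Lod} and Lodhia, Levin and Levina \cite{LLL}. They show that for gaussian data the harmonic mean can improve on the arithmetic mean by a constant factor. Enclosing two covariance ellipsoids in a smallest one is a known operation in data fusion \cite{Uhl}.

Throughout, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order, and $z_t^*$ is the $t$-th largest of the numbers $|z_i|$. We write $a\lesssim b$ or $a=O(b)$ if $a\leq Cb$, where $C$ depends only on $q$, $L$ and $\delta$. For matrices, $O(\cdot)$ refers to the operator norm.

Section \ref{sec:method} describes the method, and Section \ref{sec:proofs} contains the proofs.

\section{Long vectors and common directions}\label{sec:method}
Our procedures commute with invertible linear maps, so in the upper bounds we may assume that $T=I$. Set
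$$
\kappa=(d/m)^{1-2/q},\qquad \ell=\log(m/d).
$$
Given a level $\lambda>0$, call a sample vector \emph{long} if its squared Euclidean norm exceeds $\lambda m$. Since $\E\|X\|_2^q\leq L^qd^{q/2}$,
\begin{equation}\label{eq:p}
p_\lambda:=Pr(\|X\|_2^2>\lambda m)\leq L^q\Big(\frac{d}{\lambda m}\Big)^{q/2}=L^q\,\frac dm\Big(\frac\kappa\lambda\Big)^{q/2}.
\end{equation}
Write
$$
\hat T_j=I+E_j+P_j,\qquad\text{where}\qquad P_j=\frac1m\sum_{i:\,X_{i,j}\ {\rm long}}X_{i,j}\otimes X_{i,j}.
$$
This decomposition is used only in the analysis. The matrix $E_j$ is small by Theorem \ref{thm:Tik}. The matrix $P_j$ may be huge, but it is positive semidefinite. So $\hat\cB_j$ is essentially a ball that has been flattened in some directions.

The exponent $\gamma$ comes from a count. A block is flattened in about $d^{q/2}m^{1-q/2}$ directions, and it is flattened in a prescribed direction with probability about $m^{1-q/2}$. The number of directions in which all the blocks are flattened should therefore be about
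\begin{equation}\label{eq:count}
d^{q/2}\,m^{-k(q/2-1)},
\end{equation}
which equals $1$ when $m=d^{q/(k(q-2))}$. The same expression bounds the tail of a chromatic number in \cite[Proposition 10]{Tik}. We turn the count into a proof in three steps.

\begin{description}
\item{$(a)$} Let $Q_j=I-(I+P_j)^{-1}$. If \eqref{eq:count} and $d/m$ are small, then so is every fixed product of the $Q_j$ in which all $k$ blocks appear. The reason is that the matrices of inner products between different blocks are almost sparse, so their products can be estimated entry by entry.
\item{$(b)$} There is an equivariant function of $k$ matrices that approximately returns the largest one, whenever a largest one exists. Applied to $(I-Q_j)_{j\leq k}$, it almost returns $I$ if some $Q_j$ vanishes. By inclusion--exclusion, its error in general is governed by the products in $(a)$.
\item{$(c)$} If \eqref{eq:count} is large, one can arrange that many directions receive a long vector in every block. After summing over a block, such a direction cannot be told apart from one in which the variance really is large.
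\end{description}

\section{Proofs}\label{sec:proofs}
We begin with two lemmas that are used in both upper bounds.

\begin{Lemma}\label{lem:bulk}
Let $X\in\cP(d,q,L)$ be isotropic, let $\lambda\geq\kappa$ and let $m\geq C(q,L,\delta)d$. Let $\Pi$ be the orthogonal projection onto a subspace $V$ that is determined by the long vectors. For each $j$, with probability at least $1-\delta$,
$$
\|\Pi E_j\Pi\|\lesssim\lambda+\kappa\ell^4+\sqrt{\dim V/m}.
$$
\end{Lemma}

\begin{proof}
By \eqref{eq:p}, $p_\lambda\lesssim d/m$. Thus with probability at least $1-\delta/2$ the block has $O(d)$ long vectors. Condition on the positions and values of all the long vectors, and assume that $r=\dim V\geq1$. The other $m-O(d)$ vectors in the block are independent copies of $X$ conditioned not to be long. By H\"older's inequality their second moment matrix is $I+O(p_\lambda^{1-2/q})=I+O(\kappa)$.

Project these vectors onto $V$, multiply them by independent random signs, and append $\lceil2/\delta\rceil$ independent signs to each as new coordinates. The resulting vectors are centred and have covariance $I+O(\kappa)$. Their norm equivalence constant is $O(1)$, their squared norms are $O(\lambda m)$, and their dimension is between $2/\delta$ and $O(r)$. The claim follows from Theorem \ref{thm:Tik}, because $(r/m)^{1-2/q}\log^4(m/r)\lesssim\kappa\ell^4$ and $(r/m)^{1-2/\min\{q,4\}}\leq\kappa+\sqrt{r/m}$.
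\end{proof}

Call a matrix \emph{$b$-sparse} if each row and each column has at most $b$ nonzero entries. By the Schur test, its norm is then at most $b$ times the largest absolute value of an entry. The next lemma adapts Tikhomirov's sparsification argument \cite[Lemma 11]{Tik}, using Maurey's empirical method. We need a version that does not require independent rows.

\begin{Lemma}\label{lem:sparse}
For $q>2$ there are $b=b(q)$ and $C=C(q)$ with the following property. Let $A$ be a random $n\times n$ matrix and let $K>0$ be a random variable. Assume that for $A'\in\{A,A^\top\}$, every $a\in\R^n$, every nonempty set $J$ disjoint from the support of $a$, and every $u>0$,
\begin{equation}\label{eq:hyp}
Pr\big(|(A'a)_j|>uK\|a\|_2\ \text{ for all } j\in J\big)\leq u^{-q|J|}.
\end{equation}
Then with probability at least $1-\delta$ one has $A=B+H$, where $\|H\|\leq C\delta^{-1/q}K\sqrt n$, and $B$ is a $b$-sparse matrix obtained from $A$ by replacing some off-diagonal entries with $0$.
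\end{Lemma}

\begin{proof}
Constants in this proof depend only on $q$. After dividing $A$ by $(4/\delta)^{1/q}K$, we may assume that \eqref{eq:hyp} holds with $K=1$ and with right-hand side $(\delta/4)u^{-q|J|}$. Set
$$
r=(q+2)/2,\qquad\xi=q/r-1>0,\qquad\tau=n^{1/r},\qquad b=\lceil1/\xi\rceil .
$$
Let $B$ consist of the diagonal of $A$ and the entries of absolute value greater than $\tau$, and let $H=A-B$. A given row or column has $b$ such off-diagonal entries with probability at most $(\delta/4)n^b\tau^{-qb}\leq\delta/4n$. Hence $B$ is $b$-sparse with probability at least $1-\delta/2$. It remains to show that $\|H\|\lesssim\sqrt n$.

\emph{Integer vectors.} Let $b_1=\max\{2(b+1),2/\xi\}$. We claim that outside a further event of probability $\delta/2$, for all $t\leq n$,
\begin{equation}\label{eq:integer}
(Ha)_t^*\leq C_1(n/t)^{1/r}\|a\|_2\qquad\text{whenever } a\in\mathbb Z^n,\ \|a\|_1\leq t/b_1,
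\end{equation}
and the same holds for $H^\top$. The supports of $a$ and $Ba$ together contain at most $t/2$ indices. So if $a$ violates \eqref{eq:integer}, then $|(Aa)_j|$ exceeds the right-hand side for $h=\lceil t/2\rceil$ indices outside the support of $a$. For large $C_1$ this has probability at most
$$
\frac\delta4\binom nh\Big(C_1^{-q}(t/n)^{1+\xi}\Big)^h\leq\frac\delta4\Big(2eC_1^{-q}(t/n)^\xi\Big)^{t/2}.
$$
With $s=\lfloor t/b_1\rfloor$, the number of vectors $a$ is at most $\binom{2n+s}{s}\leq(3eb_1n/t)^{t/b_1}\leq9^t(n/t)^{\xi t/2}$. If $C_1$ is large, the union bound is at most $(\delta/4)2^{-t}$. Summing over $t$ proves the claim. The rest of the proof is deterministic.

\emph{Arbitrary vectors.} We show that for every $z\in\R^n$ and $t\leq n$,
\begin{equation}\label{eq:all}
(Hz)_t^*\lesssim(n/t)^{1/r}\big(\|z\|_2+\|z\|_1/\sqrt t\big).
\end{equation}
Assume that $\|z\|_1=1$, and put $t'=\lceil t/100\rceil$ and $s=\lfloor t'/b_1\rfloor$. If $s=0$ then $t\lesssim1$, and \eqref{eq:all} follows from $(Hz)_t^*\leq\tau$. Otherwise $t\lesssim s\leq t$, and we may assume that $(Hz)_t^*\geq\tau/s$.

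Let $a$ be the sum of $s$ independent vectors, each equal to ${\rm sgn}(z_i)e_i$ with probability $|z_i|$. Fix one of the $t$ largest coordinates of $Hz$ in absolute value, say the $j$-th. Then $S=(Ha)_j$ is a sum of independent variables bounded by $\tau$, and its mean $\mu=s(Hz)_j$ satisfies $|\mu|\geq\tau$. If $\sigma^2$ is its variance,
$$
\E S^4\leq8(\mu^4+3\sigma^4+4\tau^2\sigma^2)\leq24(\E S^2)^2 .
$$
The Paley--Zygmund inequality gives $|S|\geq|\mu|/2$ with probability at least $1/50$. Also $\E\|a\|_2^2\leq s+s^2\|z\|_2^2$, so $\|a\|_2\leq10(\sqrt s+s\|z\|_2)$ with probability at least $0.99$. Averaging over $j$, some realization of $a$ satisfies this norm bound and has $(Ha)_{t'}^*\geq s(Hz)_t^*/2$. Now \eqref{eq:integer} gives \eqref{eq:all}. The same argument applies to $H^\top$.

\emph{Summation.} For a unit vector $x$, let $x^{i}$ be its restriction to the coordinates whose ranks, by decreasing absolute value, lie in $[2^i,2^{i+1})$. Let $x^{\leq i}$ and $x^{<i}$ be the corresponding partial sums. Then $\|x^i\|_\infty\leq2^{-i/2}$ and $\|x^{\leq i}\|_1\leq2^{(i+1)/2}$. For unit vectors $x,y$, \eqref{eq:all} gives
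$$
\inr{Hx,y}=\sum_i\inr{Hx^{\leq i},y^i}+\sum_i\inr{x^i,H^\top y^{<i}}\lesssim\sum_{2^i\leq n}\ \sum_{t\leq2^i}\frac{(n/t)^{1/r}}{\sqrt t}\lesssim\sqrt n,
$$
where the last step uses $r>2$.
\end{proof}

\subsection{Approximation using $k$ ellipsoids}
This section proves Theorem \ref{thm:main}$(a)$. If $k=1$, take $\lambda$ to be a small constant. By \eqref{eq:p}, with high probability there are no long vectors, and Lemma \ref{lem:bulk} shows that $\hat\cB_1$ is an $\eta$-approximation.

Let $k\geq2$. Since $\gamma(q,k)=1$ for $q\geq4$, we may assume that $2<q\leq4$. Fix $q,k,L$, and consider any sequence of integers $d,m$ and isotropic vectors in $\cP(d,q,L)$ along which $m/d^\gamma\to\infty$. It suffices to show that the probability of success tends to $1$ along every such sequence. All limits below refer to this sequence.

Take $\lambda=\kappa$ and $p=p_\kappa$, so that $p\to0$. For $t\geq1$ set $Q_j(t)=P_j(tI+P_j)^{-1}$, and let $Q_j=Q_j(1)$. By Lemma \ref{lem:bulk},
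\begin{equation}\label{eq:inverse}
\|\hat T_j^{-1}-(I-Q_j)\|\to0\quad\text{in probability.}
\end{equation}

\begin{Theorem}\label{thm:words}
If a fixed list $j_1,\dots,j_s$ contains each of $1,\dots,k$, then $\|Q_{j_1}\cdots Q_{j_s}\|\to0$ in probability.
\end{Theorem}

\begin{proof}
Every positive integer power of $x/(1+x)$ is a linear combination of the functions $x/(1+x)^{h+1}$, $h\geq0$. Up to constants, these are the derivatives in $t$ of $x/(t+x)$ at $t=1$, and they are uniform limits on $x\geq0$ of forward difference quotients. After grouping repeated factors, it is therefore enough to treat a product
$$
Q_{j_1}(t_1)\cdots Q_{j_s}(t_s)
$$
with fixed $t_a\geq1$, in which all blocks appear and consecutive indices differ. The factors are contractions. Discarding factors on the right, we may assume that $j_s$ appears only once.

\emph{Factorization.} Fix $j$ and $t$. Let $x_1,x_2,\dots$ be the long vectors of block $j$, in their original order and divided by $\sqrt{tm}$. Put
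$$
\Sigma_i=I+\sum_{l\leq i}x_l\otimes x_l,\qquad y_i=\frac{\Sigma_{i-1}^{-1}x_i}{(1+\inr{\Sigma_{i-1}^{-1}x_i,x_i})^{1/2}}.
$$
The Sherman--Morrison formula gives $\Sigma_{i-1}^{-1}-\Sigma_i^{-1}=y_i\otimes y_i$. Hence $Q_j(t)=\sum_iy_i\otimes y_i$, and $\|y_i\|_2\leq\min\{1,\|x_i\|_2\}$. Let $Y_a$ be the matrix with rows $y_i$ associated with $(j_a,t_a)$. Then $\|Y_a\|\leq1$, and our product equals $Y_1^\top ZY_s$, where
$$
Z=(Y_1Y_2^\top)\cdots(Y_{s-1}Y_s^\top)=MY_s^\top,\qquad M=Y_1Q_{j_2}(t_2)\cdots Q_{j_{s-1}}(t_{s-1}).
$$

\emph{$Z$ is almost sparse.} Condition on the positions of the long vectors, and let $n$ be their largest number in a block. We may assume that $n\geq1$, and add zero rows so that each $Y_a$ has $n$ rows. Let $K=Lp^{-1/q}m^{-1/2}$. Since $|\inr{y_i,v}|\leq|\inr{x_i,\Sigma_{i-1}^{-1}v}|$,
$$
\E\big(|\inr{y_i,v}|^q\,\big|\,x_1,\dots,x_{i-1}\big)\leq K^q\|v\|_2^q .
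$$
The matrices $Y_a$ and $Y_{a+1}$ are independent contractions. Conditioning on either one and applying Markov's inequality successively to the rows of the other verifies \eqref{eq:hyp} for $Y_aY_{a+1}^\top$.

As $\E n\leq kmp$ and $p\to0$, we have $K\sqrt n\to0$ in probability. Lemma \ref{lem:sparse} shows that the distance from $Y_aY_{a+1}^\top$ to the $b$-sparse matrices tends to $0$ in probability. Multiplying, $Z=B+H$, where $B$ is $b^s$-sparse and $\|H\|\to0$ in probability. The columns of $Z$ are the vectors $My_i$, where $y_i$ are now the rows of $Y_s$. Thus
\begin{equation}\label{eq:Z}
\|Z\|\leq b^s\big(\max_i\|My_i\|_2+\|H\|\big)+\|H\| .
\end{equation}

\emph{The columns of $Z$ are small.} Fix $\eps>0$ and a vector $v$ with $\|v\|_2\leq1$. Then
$$
\|Q_{j_a}(t_a)v\|_2^2\leq\|Y_av\|_2^2\leq\inr{P_{j_a}v,v}.
$$
The right-hand side is an average of $m$ independent variables. Their mean is at most $L^2p^{1-2/q}\to0$, and their moment of order $q/2$ is at most $L^q$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum\zeta_i|^r\leq2\sum\E|\zeta_i|^r$ for independent centred variables and $1\leq r\leq2$. Taking $r=q/2$, far enough along the sequence and uniformly in $v$,
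$$
Pr\big(\inr{P_jv,v}>\eps^2\big)\leq C_\eps m^{1-q/2}.
$$

Apply the factors of $M$ to $v$ from right to left. If $\|Mv\|_2>\eps$, every intermediate vector has norm greater than $\eps$. When a block is met for the first time, the current vector has norm at most $1$ and is determined by the blocks met earlier. There are $k-1$ different blocks in $M$, so successive conditioning gives
$$
Pr(\|Mv\|_2>\eps)\leq(C_\eps m^{1-q/2})^{k-1}.
$$
Finally, $Y_s$ is independent of $M$, and the expected number of its rows of norm greater than $\eps$ is at most $mp_{\eps^2}$. By \eqref{eq:p},
$$
Pr\big(\max_i\|My_i\|_2>\eps\big)\leq mp_{\eps^2}(C_\eps m^{1-q/2})^{k-1}\leq C'_\eps\, d^{q/2}m^{-k(q/2-1)}\to0 .
$$
Together with \eqref{eq:Z}, this completes the proof.
\end{proof}

We now define the procedure. Fix $0<\eps<1$. For positive semidefinite $\Theta_1,\dots,\Theta_k$ with invertible sum $S$, let
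$$
A_j=S^{-1/2}\Theta_jS^{-1/2},\qquad W_j=\Big(I+\eps^{-2}\sum_{l=1}^k(A_l-A_j)_+^2\Big)^{-1},
$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. With ${\rm sym}(A)=(A+A^\top)/2$, set
$$
F(\Theta_1,\dots,\Theta_k)=S^{1/2}\,{\rm sym}\Big[\Big(\sum_jW_j\Big)^{-1}\sum_jW_jA_j\Big]\,S^{1/2}.
$$
The procedure returns
$$
\cK=F(\hat T_1^{-1},\dots,\hat T_k^{-1})^{1/2}B_2^d,
$$
where $B_2^d$ is the Euclidean unit ball. If some $\hat T_j$ is singular or $F$ is not positive definite, it returns $B_2^d$.

Let $\Omega$ be the set of tuples, in all dimensions, that satisfy $0\preceq\Theta_j\preceq2I$ and $S\succeq I/8k$.

\begin{Lemma}\label{lem:F}
$(1)$ For invertible $U$, $F((U\Theta_jU^\top)_j)=UF((\Theta_j)_j)U^\top$.

$(2)$ If $0\preceq\Theta_j\preceq I$ for all $j$ and one of these matrices equals $I$, then $\|F-I\|\leq k^2\eps$.

$(3)$ There is a polynomial $f$ in $k$ noncommuting variables, depending only on $k$ and $\eps$, such that $\|F-f\|\leq\eps$ on $\Omega$.
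\end{Lemma}

\begin{proof}
For $(1)$, note that $(USU^\top)^{1/2}=US^{1/2}O$ for an orthogonal $O$. Each $A_j$ is therefore replaced by $O^\top A_jO$, and the claim follows.

For $(2)$, say that $\Theta_1=I$. Then $A_1\succeq A_j$ for all $j$, so $W_1=I$ and $(A_1-A_j)^2\preceq\eps^2W_j^{-1}$. It follows that $\|(\sum_jW_j)^{-1}\|\leq1$ and $\|W_j(A_j-A_1)\|\leq\eps$. The matrix in square brackets is thus within $k\eps$ of $A_1$. Now use $S^{1/2}A_1S^{1/2}=I$ and $\|S\|\leq k$.

For $(3)$, observe that $F$ is built in finitely many steps from sums, products, transposes and continuous functions of symmetric matrices. On $\Omega$, each such function is applied to a matrix whose spectrum lies in a fixed compact interval on which the function is continuous. Indeed, the spectrum of $S$ lies in $[1/8k,2k]$, that of $A_l-A_j$ in $[-1,1]$, that of $W_j^{-1}$ in $[1,1+k\eps^{-2}]$, and that of $\sum_jW_j$ in $[(1+k\eps^{-2})^{-1},k]$. Apply the Weierstrass theorem at each step. The errors do not depend on the dimension.
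\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}$(a)$]
Part $(1)$ of Lemma \ref{lem:F} justifies the assumption $T=I$. By Theorem \ref{thm:words}, $\|Q_1\cdots Q_k\|\leq1/2$ with probability tending to $1$. On this event the identity
$$
I-Q_1\cdots Q_k=\sum_jQ_1\cdots Q_{j-1}(I-Q_j)
$$
gives, for every unit vector $v$,
$$
\frac14\leq\Big(\sum_j\|(I-Q_j)v\|_2\Big)^2\leq k\sum_j\inr{(I-Q_j)v,v}.
$$
By \eqref{eq:inverse}, $(\hat T_j^{-1})_j\in\Omega$ with probability tending to $1$.

For $J\subset\{1,\dots,k\}$, let $g_J$ be the value of $f-I$ at the tuple whose $j$-th entry is $I-Q_j$ if $j\in J$, and $I$ otherwise. If $J$ is a proper subset, this tuple lies in $\Omega$, and Lemma \ref{lem:F} gives $\|g_J\|\leq(k^2+1)\eps$. In the alternating sum $\sum_J(-1)^{k-|J|}g_J$, every monomial that omits one of the $Q_j$ cancels. By Theorem \ref{thm:words}, this sum tends to $0$ in probability. Using \eqref{eq:inverse} and part $(3)$ once more, with probability tending to $1$,
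$$
\|F(\hat T_1^{-1},\dots,\hat T_k^{-1})-I\|\leq2^k(k^2+1)\eps+2\eps .
$$
Choose $\eps$ so that the right-hand side is $\eta/2$. Then $\cK$ is an $\eta$-approximation of $B_2^d$.
\end{proof}

\begin{Remark}
The support function of $\hat\cB_j$ is $\inr{\hat T_j^{-1}v,v}^{1/2}$. Thus, on the event $(\hat T_j^{-1})_j\in\Omega$,
$$
\frac1{3k}\cB\subset{\rm conv}\big(\hat\cB_1\cup\dots\cup\hat\cB_k\big)\subset\sqrt2\,\cB .
$$
For an isomorphic approximation, the convex hull already attains the optimal order of $m$.
\end{Remark}

\subsection{Approximation using two ellipsoids}
We turn to Theorem \ref{thm:two}. Assume that $T=I$, $q\geq4$, and $m/d$ is larger than a suitable constant. Choose the level $\lambda=2^{-s_0}\in[\kappa\ell^4,2\kappa\ell^4)$ with $s_0$ an integer, so that $s_0\leq2\ell$. Enumerate the whole sample as $X_1,\dots,X_{2m}$, and put $u_i=X_i/\|X_i\|_2$ for the long vectors.

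\begin{Lemma}\label{lem:gram}
Let $G_s$ be the Gram matrix of the vectors $u_i$ for which $\|X_i\|_2^2>2^{-s}m$. With probability at least $1-\delta/2$, for all $0\leq s\leq s_0$,
$$
\|G_s-I\|\lesssim2^s\kappa\ell .
$$
\end{Lemma}

\begin{proof}
For $i\neq l$ we have $\E|\inr{X_i,X_l}|^q\leq L^{2q}d^{q/2}$. Since $q\geq4$, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:inner}
\max_{i\neq l}|\inr{X_i,X_l}|\lesssim m^{2/q}\sqrt d\leq\kappa m .
\end{equation}
Fix $s$ and let $p=p_{2^{-s}}$. We allow a failure probability of $\delta/(4(s_0+1))$ at this level. By Markov's inequality, the size $n$ of $G_s$ satisfies $n\lesssim\ell mp$. Given their positions, the $n$ vectors $u_i$ are independent, and
$$
\|\inr{u_i,v}\|_{L_q}\leq\sigma\|v\|_2,\qquad\text{where }\sigma=Lp^{-1/q}(2^s/m)^{1/2}.
$$
Since $\|\sum a_iu_i\|_2\leq\|G_s\|^{1/2}\|a\|_2$, conditioning on the vectors indexed by the support of $a$ verifies \eqref{eq:hyp} for $G_s$ with $K=\sigma\|G_s\|^{1/2}$. By \eqref{eq:p},
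$$
\sigma\sqrt n\lesssim\sqrt\ell\,(2^s\kappa)^{q/4}\leq\sqrt\ell\,2^s\kappa .
$$
Lemma \ref{lem:sparse} gives $G_s=B+H$ with $\|H\|\lesssim2^s\kappa\ell\,\|G_s\|^{1/2}$. By sparsity and \eqref{eq:inner}, $\|B-I\|\lesssim2^s\kappa$. As $2^s\kappa\ell\leq\ell^{-3}$, these bounds imply first that $\|G_s\|\lesssim1$, and then the claim.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the span of the long vectors. By \eqref{eq:p} its expected rank is $O(d\ell^{-8})$, so its rank is at most $d/\ell^2$ with probability $1-O(\ell^{-6})$. Set
$$
\alpha=\sqrt{d/m}+\kappa\ell^4,\qquad\beta=\ell^{-1}\sqrt{d/m}+\kappa\ell^4,
$$
and note that $\alpha^2\leq\beta\leq\alpha$. Call a matrix $E$ \emph{admissible} if $\|E\|\lesssim\alpha$ and $\|\Pi E\Pi\|\lesssim\beta$. Admissibility is preserved by sums, and by multiplication by matrices of norm $O(1)$ that commute with $\Pi$. Every matrix of norm $O(\beta)$ is admissible, and hence so is a product of two admissible matrices.

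By Lemmas \ref{lem:bulk} and \ref{lem:gram}, with probability at least $1-\delta$ the matrices $E_1,E_2$ are admissible and the Gram estimates hold. We work on this event.

The matrix absolute value is not Lipschitz in the operator norm \cite{Kato}, and a general perturbation bound would cost an unbounded factor. The better estimate on the range of $\Pi$ compensates for this.

\begin{Lemma}\label{lem:abs}
Let $J_0$ and $J=J_0+E$ be symmetric. If $J_0=\Pi J_0\Pi$, $\|J_0\|\leq1$ and $E$ is admissible, then $\big\||J|-|J_0|\big\|\lesssim\alpha+\beta\ell$.
\end{Lemma}

\begin{proof}
For $t>0$ let $\Phi=(I-{\rm i}J/t)^{-1}$ and $\Phi_0=(I-{\rm i}J_0/t)^{-1}$. Both are contractions. The formula $|x|=\frac2\pi\int_0^\infty x^2(x^2+t^2)^{-1}dt$ gives
$$
|J_0|-|J|=\frac2\pi\int_0^\infty{\rm Re}(\Phi-\Phi_0)\,dt,
$$
with the real part taken entrywise. The range $t\leq\alpha$ contributes $O(\alpha)$. For $t>\alpha$, the resolvent identity gives $\Phi-\Phi_0=({\rm i}/t)\Phi_0E\Phi_0+O(\alpha^2/t^2)$, and the remainder also contributes $O(\alpha)$. With $\Pi^\perp=I-\Pi$,
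$$
\Phi_0E\Phi_0=\Phi_0\Pi E\Pi\Phi_0+\Phi_0E\Pi^\perp+\Pi^\perp E\Pi\Phi_0 .
$$
The integral of ${\rm Re}({\rm i}\Phi_0/t)=-J_0(t^2+J_0^2)^{-1}$ over $t>\alpha$ has norm at most $\pi/2$. So the last two terms contribute $O(\alpha)$. The integrand coming from the first term is $O(\beta/t)$. It is also $O(\beta/t^2)$, because $\|\Phi_0-I\|\leq1/t$ and ${\rm Re}({\rm i}\Pi E\Pi)=0$. Its integral is therefore $O(\beta\log(e/\alpha))=O(\beta\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We first make the long vectors orthogonal, starting with the longest. Let $U_0$ be the matrix whose columns are the $u_i$ with $\|X_i\|_2^2>m$. For $1\leq s\leq s_0$, let $U_s$ consist of those with $2^{-s}m<\|X_i\|_2^2\leq2^{1-s}m$. Then $P_j=\sum_sU_s\Lambda_{j,s}U_s^\top$, where $\Lambda_{j,s}$ are nonnegative diagonal matrices, $\Lambda_{1,s}\Lambda_{2,s}=0$, and $\|\Lambda_{j,s}\|\leq2^{1-s}$ for $s\geq1$.

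Obtain $U_s'$ by projecting the columns of $U_s$ onto the orthogonal complement of the columns of $U_0,\dots,U_{s-1}$. Lemma \ref{lem:gram} shows that $\|U_s'-U_s\|$ and $\|U_s'^\top U_s'-I\|$ are $O(2^s\kappa\ell)$, which is small. Hence $\tilde U_s=U_s'(U_s'^\top U_s')^{-1/2}$ satisfies
$$
\|\tilde U_s-U_s\|\lesssim2^s\kappa\ell ,
$$
and the columns of all the $\tilde U_s$ form an orthonormal basis of the range of $\Pi$. Put $\tilde P_j=\sum_s\tilde U_s\Lambda_{j,s}\tilde U_s^\top$. Then $\tilde P_1\tilde P_2=0$.

Each level $s\geq1$ contributes $O(\kappa\ell)$ to $\tilde P_j-P_j$. For the level $s=0$, use $W=I+(U_0-\tilde U_0)\tilde U_0^\top=I+O(\kappa\ell)$. This matrix sends $\tilde U_0$ to $U_0$ and fixes the other $\tilde U_s$. Therefore
$$
W(I+\tilde P_j)W^\top=I+P_j+O(\kappa\ell^2).
$$
Let $\tilde\Theta_j=(I+\tilde P_j)^{-1}$. Taking inverses, which have norm $O(1)$, gives $(I+P_j)^{-1}=\tilde\Theta_j+O(\beta)$. Thus
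$$
\Theta_j:=\hat T_j^{-1}=\tilde\Theta_j-\tilde\Theta_jE_j\tilde\Theta_j+O(\beta).
$$
Since $\tilde\Theta_j$ commutes with $\Pi$, the difference $\Theta_j-\tilde\Theta_j$ is admissible.

Next we identify the minimal ellipsoid. Suppose that $RR^\top=\Theta_1+\Theta_2$, and let $J=R^{-1}(\Theta_1-\Theta_2)R^{-\top}$. The two sets $R^{-1}\hat\cB_j$ are $((I\pm J)/2)^{1/2}B_2^d$. Their union is invariant under sign changes in an eigenbasis of $J$. By uniqueness, so is the minimal ellipsoid containing it, which therefore has the larger of the two semi-axes in each basis direction. Hence the ellipsoid in the theorem is $\Theta^{1/2}B_2^d$, where
$$
\Theta=\tfrac12R(I+|J|)R^\top .
$$

Let $R_0=(\tilde\Theta_1+\tilde\Theta_2)^{1/2}$ and $J_0=R_0^{-1}(\tilde\Theta_1-\tilde\Theta_2)R_0^{-1}$. The matrices $\tilde\Theta_1,\tilde\Theta_2,\Pi$ commute, and on each common eigenvector the larger of the eigenvalues of $\tilde\Theta_1,\tilde\Theta_2$ is $1$. It follows that
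$$
I\preceq R_0\preceq\sqrt2I,\qquad J_0=\Pi J_0\Pi,\qquad\|J_0\|\leq1,\qquad\tfrac12R_0(I+|J_0|)R_0=I .
$$
Write $\Theta_1+\Theta_2=R_0(I+E)R_0$, with $E$ admissible, and choose $R=R_0(I+E)^{1/2}$. Since $(I+E)^{\pm1/2}=I\pm E/2+O(\alpha^2)$, the matrices $R-R_0$, $R^{-1}-R_0^{-1}$ and $J-J_0$ are admissible. By Lemma \ref{lem:abs},
$$
\|\Theta-I\|\lesssim\alpha+\beta\ell\lesssim\sqrt{d/m}+\kappa\ell^5 . \qedhere
$$
\end{proof}

\subsection{Limitations of block procedures}
We use Le Cam's mixture method. Suppose that no set approximates both the covariance ellipsoid of a vector $X^{(0)}$ and that of any member of a family of alternatives. If a procedure succeeds with probability at least $2/3$ for all these vectors, then the law of its input under $X^{(0)}$ is at total variation distance at least $1/3$ from every mixture of its laws under the alternatives.

The first lemma is standard, and we include it for completeness.

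\begin{Lemma}\label{lem:gauss}
Let $d\geq10$, $0<\rho<1$ and $\rho^2N\leq d/10$, and let $u$ be uniform on $S^{d-1}$. The law of $N$ standard gaussian vectors is within $1/5$ in total variation of the mixture over $u$ of the laws of $N$ centred gaussian vectors with covariance $I-\rho\,u\otimes u$.
\end{Lemma}

\begin{proof}
Let $a=\rho^2N$ and let $u'$ be an independent copy of $u$. By gaussian integration and Bernoulli's inequality, the second moment of the likelihood ratio is
$$
\E(1-\rho^2\inr{u,u'}^2)^{-N/2}\leq\E(1-u_1^2)^{-a/2}=\frac{\Gamma(\frac d2)\Gamma(\frac{d-1-a}2)}{\Gamma(\frac{d-1}2)\Gamma(\frac{d-a}2)}\leq\sqrt{\frac{d-1}{d-2-a}}\leq\sqrt{\frac97}.
$$
The total variation distance is thus at most $\frac12(\sqrt{9/7}-1)^{1/2}<1/5$.
\end{proof}

Taking $\rho=5\eta$ shows that order $d/\eta^2$ points are necessary for an $\eta$-approximation when $\eta<1/5$ and $d\geq10$.

\begin{proof}[Proof of Theorem \ref{thm:main}$(b)$]
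If one set approximates two ellipsoids within a factor $D$, their norms agree within a factor $D^2$. So if $km\leq d/10$, the claim follows from Lemma \ref{lem:gauss} with $1-\rho<D^{-4}$. This settles the case $\gamma=1$. From now on assume that $m>d/10k$ and $\gamma=q/(k(q-2))$.

\emph{The distributions.} Let $M=\lfloor d^{q/2}\rfloor$. There are unit vectors $u_1,\dots,u_M$ for which
\begin{equation}\label{eq:frame}
\sum_{l=1}^M|\inr{u_l,v}|^q\leq C(q)\|v\|_2^q\qquad\text{for all }v\in\R^d .
\end{equation}
This fact is familiar from Euclidean sections of $\ell_q^M$ \cite{BDGJN}. To see it, recall that by Chevet's inequality and comparison with gaussian variables \cite{LT}, an $M\times d$ matrix of independent signs has expected $\ell_2\to\ell_q$ norm at most $C(\sqrt d+\sqrt qM^{1/q})$. Divide the rows of a suitable realization by $\sqrt d$.

For a large constant $\lambda=\lambda(q,k,D)\geq1$, put
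$$
R=\sqrt{\lambda m},\qquad p=R^{-q},\qquad\theta=Mp\leq(10k/\lambda)^{q/2},\qquad\sigma^2=\frac{\lambda}{1-\theta}.
$$
Since $q>2$, we may assume that $\lambda\theta\leq(100k)^{-2}$. Let $\omega$ take each of the values $1,\dots,M$ with probability $p$, and the value $0$ otherwise. Let $G$ be a standard gaussian vector and $\eps$ a random sign, with $\omega,G,\eps$ independent. Set $u_0=0$ and
$$
X^{(0)}=G+\eps Ru_\omega,\qquad X^{(i)}=X^{(0)}+\eps\sigma\mathbf 1_{\{\omega=0\}}u_i\quad(1\leq i\leq M).
$$
By \eqref{eq:frame}, $\|v\|_2\leq\|\inr{X^{(0)},v}\|_{L_2}\leq\|\inr{X^{(0)},v}\|_{L_q}\leq L_1\|v\|_2$ for some $L_1=L_1(q)$. Moreover,
$$
\|\inr{X^{(i)},v}\|_{L_q}\leq L_1\|v\|_2+\sqrt{2\lambda}\,|\inr{u_i,v}|,\qquad\|\inr{X^{(i)},v}\|_{L_2}^2\geq\|v\|_2^2+\lambda\inr{u_i,v}^2 .
$$
All these vectors therefore belong to $\cP(d,q,L_1+2)$. Take $\sqrt\lambda>D^2L_1$. Comparing the two norms at $u_i$ shows that no set approximates the ellipsoids of both $X^{(0)}$ and $X^{(i)}$ within a factor $D$.

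\emph{Reduction to counts.} Consider one block, and let $n_l$ be the number of its observations with $\omega=l$. Under each of the distributions, its $m\times d$ data matrix has the form
$$
\Gamma+\sum_{l=1}^Mw_lu_l^\top .
$$
Here $\Gamma$ is a standard gaussian matrix, and the vectors $w_l\in\R^m$ have disjoint supports and are independent of $\Gamma$. Multiplication on the left by an orthogonal matrix preserves the empirical covariance and the law of $\Gamma$. So the conditional law of the empirical covariance, given the $w_l$, depends only on their lengths.

Let $\Psi(n)$ denote this law when $\|w_l\|_2^2=R^2n_l$ for all $l$, where $n=(n_1,\dots,n_M)$. If $n$ has more than $m$ nonzero entries, define $\Psi(n)$ arbitrarily. Under $X^{(0)}$, the empirical covariance has law $\E\Psi(n)$.

Under $X^{(i)}$ the only change is that $\|w_i\|_2^2=R^2n_i+\sigma^2n_0$. Outside an event of probability at most $\theta$ we have $n_0\geq1$, and we may rescale $w_i$ to have squared length $R^2(n_i+1)$. This moves the conditional mean of the data matrix by at most $|\sigma^2n_0-R^2|/R$ in the Hilbert--Schmidt norm. Since $n_0$ is binomial and $\sigma^2\E n_0=R^2$, the expected shift is at most $\sigma^2\sqrt{m\theta}/R\leq2\sqrt{\lambda\theta}$. Shifting a standard gaussian vector by $z$ changes its law by at most $\|z\|_2/2$ in total variation. Hence, under $X^{(i)}$, the law of the empirical covariance is within $\theta+\sqrt{\lambda\theta}$ of $\E\Psi(n+e_i)$.

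\emph{Comparison of the counts.} The binomial law with parameters $m,\theta$ is within $\theta$ in total variation of the Poisson law with mean $m\theta$ \cite{BH}. Thus, at a cost of $\theta$ per block under each hypothesis, we may replace the counts by independent Poisson variables $n_{l,j}$, $l\leq M$, $j\leq k$, with mean
$$
\mu=mp=\lambda^{-q/2}m^{1-q/2}\leq1 .
$$
The law obtained by adding $1$ to each of $n_{i,1},\dots,n_{i,k}$ has density $\prod_j(n_{i,j}/\mu)$ with respect to the original law. These $M$ densities are independent and have mean $1$. Their average has variance
$$
\frac{(1+1/\mu)^k-1}{M}\leq\frac{2^k}{M\mu^k}\leq2^{k+1}\lambda^{kq/2}\,\frac{m^{k(q/2-1)}}{d^{q/2}} .
$$
This is at most $1/25$ if $m\leq c(q,k,D)d^\gamma$. In that case the two laws of the counts are within $1/10$ in total variation, and applying $\Psi$ to each block cannot increase the distance.

Altogether, the distance between the law of $(\hat T_1,\dots,\hat T_k)$ under $X^{(0)}$ and the uniform mixture of its laws under $X^{(1)},\dots,X^{(M)}$ is at most
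$$
k\big(3\theta+\sqrt{\lambda\theta}\big)+\frac1{10}<\frac13 . \qedhere
$$
\end{proof}

\begin{Remark}\label{rem:conf}
The same invariance limits the confidence. Take $X^{(0)}$ as above with $M=1$ and a large $\lambda=\lambda(q,D)$, and let $X'=G+\eps\sqrt\lambda\,u_1$. With probability $(mp(1-p)^{m-1})^k$, each block from $X^{(0)}$ has exactly one observation with $\omega=1$. Given this event, $(\hat T_j)_j$ has exactly the same law as under $X'$. Every block procedure therefore fails for one of the two vectors with probability at least $\frac12(c(q,D)m^{1-q/2})^k$.
\end{Remark}

\subsection{Limitations of unions of intersections}
\begin{proof}[Proof of Proposition \ref{prop:boolean}]
Write $c=c(q)$ and let $p=\log(100k)/m$. The assumption gives $k\leq cd$ and $p\leq5c(d/N)^{q/2}$. Let $X=(\eps,RG)$, where $\eps$ is a random sign, $G$ is a standard gaussian vector in $\R^{d-1}$, and $R$ equals $p^{-1/q}$ with probability $p$ and $1$ otherwise, all independently. Then $\E R^q\leq2$ and $I\preceq T\preceq2I$, so $X\in\cP(d,q,L_0(q))$ for a suitable $L_0(q)$.

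With probability at least $0.99$, every block contains an observation with $R=p^{-1/q}$. Let $G_j$ be the gaussian part of the first such observation in block $j$. If $c$ is small, then with conditional probability at least $0.99$ all $k$ singular values of the matrix with rows $G_j$ are at least $\sqrt d/2$. Solving the equations $\inr{G_j,v}=1$ and normalizing, we find a unit vector $v\perp e_1$ with $\inr{G_j,v}^2\geq d/4k$ for all $j$. For small $c$,
$$
\inr{\hat T_jv,v}\geq\frac{p^{-2/q}d}{4N}\geq25=25\inr{\hat T_je_1,e_1}\qquad\text{for every }j .
$$
Hence any union of intersections of dilates of the $\hat\cB_j$ that contains $tv$ also contains $5te_1$. A $1/2$-approximation must contain $(\sqrt2/3)v$, and it cannot contain $(5\sqrt2/3)e_1$, which lies outside $2\cB$.
\end{proof}

\end{document}
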